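# THE BOOTSTRAP ESTIMATES THE DISTRIBUTION OF A MEAN AT THE LOCAL MINIMAX RATE WHENEVER THE MEAN EXISTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the distribution of a sample mean can be estimated, and show that Efron's bootstrap attains that accuracy. Let $F$ be any nondegenerate distribution with finite mean, and let the sample size exceed an absolute constant. Over the distributions whose density relative to $F$ lies between $1/2$ and $2$, the minimax Kolmogorov risk and the maximal risk of the bootstrap both equal one explicit functional of $F$, up to absolute constant factors. For fixed $F$ and large samples, a single contiguous alternative already forces this rate. The risk tends to zero exactly when $F$ is in the domain of attraction of the normal law. In that domain, under Cramér's condition, the percentile-$t$ bootstrap is also rate-optimal, at a second explicit rate. Finally, when both tails are assumed to be approximately Pareto with exponent between 1 and 2, we find the minimax rate and attain it by full-size resampling with fitted tails.

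*Key words and phrases:* Bootstrap, convergence rate, domain of attraction, Edgeworth expansion, heavy tail, local minimax risk, percentile-$t$, stable law.

## 1. Introduction

The bootstrap approximation to the distribution of a mean deteriorates as the tails become heavier. It is inconsistent in the domain of attraction of a non-normal stable law (Athreya (1987), Giné and Zinn (1989), Hall (1990)). This has prompted comparisons with other methods. Hall (1988) found cases where the normal approximation is more accurate. Hall and Jing (1998) showed, in a model with infinite variance, that a fitted stable law is more accurate than the subsample bootstrap, and that a mixture of the two can be better still.

Such comparisons leave the underlying question open. How well can *any* method estimate the distribution of the mean, and is the loss of accuracy the fault of the bootstrap?

We answer this question, up to constant factors, for every nondegenerate distribution with a finite mean. The best accuracy that can be guaranteed in a neighbourhood of $F$ is given by a simple formula, and the ordinary bootstrap achieves it. A method that improves on this rate at $F$ must fail to do so at a neighbour whose tails agree with those of $F$ to within a factor of two, and which the data cannot reliably distinguish from $F$. This applies to subsampling, asymptotic approximation and extrapolation alike, however they are tuned.

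The Studentized mean is harder, because its error is of second order. We obtain the corresponding theorem under a quantitative form of Cramér's condition, the finite-sample lower bound being proved when the first-order risk is small. The main tool is a finite-sample Edgeworth expansion for Student's statistic that needs no moment beyond the first.

It follows that a uniform improvement on the bootstrap must come from assumptions that exclude these neighbours. We determine what a Pareto tail assumption yields when the variance is infinite. The optimal rate is again attained by a full-size bootstrap, and for tail exponents near 2 it is much faster than all three rates of Hall and Jing (1998).

The closest earlier optimality theorem is that of Beran (1982), who proved local asymptotic minimaxity of the bootstrap in a smoothed metric for regular statistics; see also Singh and Babu (1990). That theory is sharper than ours where it applies, but it does not cover heavy tails. For the Studentized mean, Bloznelis and Putter (2003) proved second-order correctness for nonlattice distributions with three moments. Hall and Wang (2004) found the leading error term of the normal approximation, up to terms of order $n^{-1/2}$. Müller (2020) showed that the percentile-$t$ method gives no refinement for tail exponents between 2 and 3. Two-point benchmarks for risk go back to Le Cam and to Donoho and Liu (1991). Dang, Lee, Song and Valiant (2023) used alternatives with bounded density ratio to obtain distribution-by-distribution lower bounds for point estimation of a mean.

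Section 2 states and discusses the results, and Section 3 contains the proofs.

## 2. Main Results

### 2.1. Introduction and summary

Let $Y,Y_1,\ldots,Y_n$ be independent with a nondegenerate distribution $F$ having finite mean $\mu$. Put $Z=Y-\mu$ and $Z_i=Y_i-\mu$. Write $G_n(F)$ and $J_n(F)$ for the distribution functions of
$$\sum Z_i\qquad\text{and}\qquad \sum Z_i\Big/\Big(\sum Z_i^2\Big)^{1/2},$$
with $0/0=0$. Errors are measured in the supremum norm $\|\cdot\|$, which is unchanged by a common increasing transformation. Thus $G_n$ may be read as the law of $\bar Y-\mu$, and $J_n$ as that of Student's statistic. The percentile and percentile-$t$ bootstrap estimators are $G_n(\hat F)$ and $J_n(\hat F)$, where $\hat F$ is the empirical distribution.

For $\Gamma=G_n$ or $J_n$ and a class $\mathcal C$ of distributions, define
$$R(\Gamma,\mathcal C)=\inf_{\hat\Gamma}\sup_{F'\in\mathcal C}E_{F'}\|\hat\Gamma-\Gamma(F')\|,\qquad 
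R^*(\Gamma,\mathcal C)=\sup_{F'\in\mathcal C}E_{F'}\|\Gamma(\hat F)-\Gamma(F')\|.$$
The infimum is over all estimators, including those that use knowledge of $\mathcal C$. We use two neighbourhoods, the second contained in the first:
$$\mathcal B(F)=\{F':\tfrac12\le dF'/dF\le2\},$$
$$\mathcal N_n(F)=\{(1+g)F:\ Eg=0,\ |g|\le\tfrac12,\ nEg^2\le1\}.$$

Put $\rho_k(u)=\min(|u|^k,|u|)$. For an integrable random variable $W$, let $N(W)$ be the unique $r>0$ satisfying
$$nE\rho_2(W/r)=1,$$
with $N(0)=0$. This is the $K$-function of Klass (1980). Our rates are
$$r_k=r_k(F,n)=N\{\rho_k(\xi)\},\quad k=2,3,\qquad\text{where } \xi=Z/b,\quad b=N(Z).\tag{2.1}$$
Subsection 2.3 shows that $r_2$ is the optimal rate for $G_n$, and $r_3$ that for $J_n$. Subsection 2.4 treats Pareto tail models.

### 2.2. Practical implications

Suppose that $P(|Y|>y)\sim cy^{-\alpha}$. Direct integration in (2.1) gives Table 2.1. By Theorem 2.3, each entry is both the order of the local minimax risk and that of the local maximal risk of the bootstrap. For the last column Cramér's condition is assumed when $\alpha\ge2$.

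Table 2.1. Orders of the optimal errors.

| Tail exponent | Mean, $r_2$ | Studentized mean, $r_3$ |
|---|---|---|
| $1<\alpha<2$ | $1$ | $1$ |
| $\alpha=2$ | $(\log\log n)/\log n$ | $1/\log n$ |
| $2<\alpha<3$ | $n^{2/\alpha-1}$ | $n^{1-\alpha/2}$ |
| $\alpha=3$ | $n^{-1/3}$ | $n^{-1/2}\log n$ |
| $3<\alpha<4$ | $n^{2/\alpha-1}$ | $n^{3/\alpha-3/2}$ |
| $\alpha=4$ | $(n^{-1}\log n)^{1/2}$ | $n^{-3/4}$ |
| $4<\alpha<6$ | $n^{-1/2}$ | $n^{3/\alpha-3/2}$ |
| $\alpha=6$ | $n^{-1/2}$ | $n^{-1}(\log n)^{1/2}$ |
| $\alpha>6$ | $n^{-1/2}$ | $n^{-1}$ |

The first row says that in the setting of Hall and Jing (1998) no estimator is consistent uniformly over $\mathcal N_n(F)$. In particular the subsample bootstrap, although it fits no model, relies on the regularity of the tails.

If that regularity is assumed, it can be exploited fully. Consider the example simulated by Hall and Jing, $Y=(\operatorname{sgn}X)|X|^{-1/\alpha}$ with $X$ standard normal. At $\alpha=1.9$ their rates for the subsample bootstrap, the fitted stable law and the mixture are approximately $n^{-0.047}$, $n^{-0.053}$ and $n^{-0.096}$. All three exponents tend to zero as $\alpha\uparrow2$. Theorem 2.4, with $s=2$, gives $n^{-2/5}\log n$ for every $1<\alpha<2$.

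### 2.3. Optimality without a tail model

**Theorem 2.1.** *There are absolute constants $c,C,n_0>0$ such that, for every nondegenerate $F$ with finite mean and every $n\ge n_0$,*
$$c\,r_2\le R\{G_n,\mathcal B(F)\}\le R^*\{G_n,\mathcal B(F)\}\le C\,r_2.\tag{2.2}$$
*Moreover, for some $F'\in\mathcal N_n(F)$,*
$$R(G_n,\{F,F'\})\ge c\,r_2-Cn^{-1/2}.\tag{2.3}$$

For the Studentized mean we need to exclude lattice behaviour. Let $\psi$ be the characteristic function of $F$, and let $\kappa(F)$ be the largest $\kappa$ such that
$$1-|\psi(t)|^2\ge\kappa\{1-|\psi(u)|^2\}\qquad\text{for all }0<u\le t.$$
We have $\kappa(F)>0$ if $F$ lies in a domain of attraction and satisfies Cramér's condition, $\limsup_{t\to\infty}|\psi(t)|<1$. Indeed, $1-|\psi|^2$ is then regularly varying at zero with positive index (Ibragimov and Linnik (1971), Section 2.6), and is bounded away from zero outside each neighbourhood of the origin.

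**Theorem 2.2.** *For each $\kappa>0$ there are $c,C>0$ with the following properties. For every nondegenerate $F$ with finite mean and $\kappa(F)\ge\kappa$, and every $n\ge2$,*
$$R^*\{J_n,\mathcal B(F)\}\le C\,r_3,\tag{2.4}$$
*and for some $F'\in\mathcal N_n(F)$,*
$$R(J_n,\{F,F'\})\ge c\,r_3-Cr_2^2.\tag{2.5}$$
*If in addition $r_2\le c$, then $R\{J_n,\mathcal B(F)\}\ge c\,r_3$.*

For a fixed distribution, the subtracted terms in (2.3) and (2.5) can be removed.

**Theorem 2.3.** *Fix a nondegenerate $F$ with finite mean, and let $n\to\infty$. The constants implied by $\asymp$ may depend on $F$.*

(a) *There are $F_n\in\mathcal N_n(F)$ with $R(G_n,\{F,F_n\})\asymp R^*\{G_n,\mathcal B(F)\}\asymp r_2$.*

(b) *Suppose either that $F$ is in the domain of attraction of the normal law and satisfies Cramér's condition, or that $F$ is in the domain of attraction of a stable law with exponent $1<\alpha<2$. Then there are $F_n\in\mathcal N_n(F)$ with $R(J_n,\{F,F_n\})\asymp R^*\{J_n,\mathcal B(F)\}\asymp r_3$.*

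(c) *Each of $r_2$ and $r_3$ tends to zero if and only if $F$ is in the domain of attraction of the normal law.*

Thus a statistician who is told that the distribution is either $F$ or $F_n$ cannot achieve a better worst-case rate than the bootstrap, which is told nothing.

**Remark 2.1. An Edgeworth expansion without higher moments**

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and put $p(x)=(2x^2+1)\phi(x)/6$. Under the conditions of (2.4) we shall prove that
$$\big\|J_n(F)-\Phi-nE(\xi^3;|\xi|\le1)\,p\big\|\le C\,nE\rho_4(\xi).\tag{2.6}$$

**Remark 2.2. Scope**

The theorems concern orders of magnitude, not sharp constants, and estimation of distributions, not coverage of intervals. The bootstrap is not the only optimal method. The proofs give the same upper bounds for the normal approximation with estimated variance and the empirical one-term Edgeworth expansion, respectively. For $J_n$ with $r_2$ not small, we prove a matching lower bound only in the stable case of Theorem 2.3(b).

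### 2.4. Optimality within a tail model

For $s>0$ and $M\ge3$, let $\mathcal P(s,M)$ consist of the distributions such that
$$|P(\pm Y>y)-c_\pm y^{-\alpha}|\le My^{-\alpha(1+s)},\qquad y\ge1,$$
for some $\alpha\in[1+M^{-1},2-M^{-1}]$ and $c_\pm\in[M^{-1},M]$.

Put $K=\lceil n^{2s/(2s+1)}\rceil$. Let $u_\pm$ and $u'_\pm$ be the $K$th and $2K$th largest values of $\pm Y_i$, and put $\hat\alpha_\pm=\log2/\log(u_\pm/u'_\pm)$. Construct $\tilde F$ from $\hat F$ by replacing the $K$ most extreme observations on each side by a Pareto tail:
$$P_{\tilde F}(\pm Y>y)=(K/n)(y/u_\pm)^{-\hat\alpha_\pm},\qquad y\ge u_\pm.$$
If this does not define a distribution with finite mean, take $\tilde F=\hat F$.

Resampling with fitted Pareto tails was used by Davidson and Flachaire (2007) and Taddy, Lopes and Gardner (2016). Müller (2019) bounded the error of a related approximation with known parameters. The lower bound below uses alternatives of the type introduced by Hall and Welsh (1984).

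**Theorem 2.4.** *Uniformly over $F\in\mathcal P(s,M)$,*
$$\|G_n(\tilde F)-G_n(F)\|=O_p\big(n^{-s/(2s+1)}\log n\big).$$
*Conversely, fix $\alpha\in(1+M^{-1},2-M^{-1})$. There is $c>0$ such that for all large $n$ the class contains two distributions, with exponents $\alpha$ and $\alpha+o(1)$, having the following property. Any estimator of $G_n$ errs by at least $cn^{-s/(2s+1)}\log n$, with probability at least $1/6$, under one of them.*

## 3. Proofs

We use four standard tools. Let $P$ be a distribution function and $P_1$ a function of bounded variation with limits $0$ and $1$. Write $\gamma$ and $\gamma_1$ for their Fourier–Stieltjes transforms.

*Smoothing* (Petrov (1975), Chapters III and V). For $T>0$,
$$\|P-P_1\|\le C\int_0^T|\gamma-\gamma_1|\,\frac{dt}t+C\sup_{|x-x'|\le1/T}|P_1(x)-P_1(x')|.\tag{3.1}$$
Also, $P$ gives each interval of length $L$ mass at most $C(L+T^{-1})\int_0^T|\gamma|$.

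*Test functions.* If $w$ is a smooth, compactly supported probability density, then Fubini's theorem and integration by parts give
$$\Big|\int(\gamma-\gamma_1)w\Big|\le C_w\|P-P_1\|.\tag{3.2}$$

*The Berry–Esseen theorem.* For independent copies $\zeta_i$ of $\zeta$, and $\frac14\le\sigma^2\le4$,
$$\Big\|P\Big(\sum\zeta_i\le\cdot\Big)-\Phi(\cdot/\sigma)\Big\|\le C\big(nE|\zeta|^3+n|E\zeta|+|nE\zeta^2-\sigma^2|\big).\tag{3.3}$$

*The two-point bound.* If $\int(dF'/dF-1)^2dF\le1/n$, the two laws of the sample are within total variation distance $\frac12(e-1)^{1/2}<\frac23$. Hence under one of them any estimator errs by at least $\frac12\|\Gamma(F')-\Gamma(F)\|$ with probability at least $1/6$.

**Proof of Theorems 2.1 and 2.2.** Constants are absolute in statements about $G_n$, and depend only on $\kappa$ in statements about $J_n$. There are five steps.

**Step (a). Properties of the rates**

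The functional $N$ is homogeneous and increasing in $|W|$. It satisfies $N(W)\le(nEW^2)^{1/2}$, with equality when the right side is an upper bound for $|W|$. Splitting $W$ according to whether $|W|\le N(W)$ gives
$$E\Big|\sum(W_i-EW)\Big|\le3N(W).\tag{3.4}$$

Call $g$ *admissible* if $|g|\le1$ and $nEg^2\le1$. Since $|gu|\le g^2+\rho_2(u)$,
$$nE|gW|\le2N(W)\qquad\text{for admissible }g.\tag{3.5}$$
The particular choice $g=\min\{|W|/N(W),1\}$ is admissible and has $nE|gW|=N(W)$. Consequently $N(W+W')\le2N(W)+2N(W')$.

Define
$$g_k=\min\{\rho_k(\xi)/r_k,1\},\qquad \ell_k=nE\rho_k(\xi),\qquad \tau=nE(|\xi|;|\xi|>1).$$
Then $\tau\le\ell_4\le\ell_3\le\ell_2=1$ and $r_3\le r_2\le N(\xi)=1$. Taking $g=\min(|\xi|,1)$ and $g=n^{-1/2}$ in (3.5),
$$\ell_3\le2r_2,\qquad\ell_4\le2r_3,\qquad n^{-1/2}\le2r_2.\tag{3.6}$$
Since $\rho_2(u)^2=|u|\rho_3(u)$, the Cauchy–Schwarz inequality gives
$$r_2^2=\{nEg_2\rho_2(\xi)\}^2\le nE(g_2|\xi|)\cdot nE\{g_2\rho_3(\xi)\}\le\min(4r_3,2\ell_3).\tag{3.7}$$

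Let $F'\in\mathcal B(F)$, and mark its characteristics with primes. Replacing $F$ by $F'$ changes $N(W)$ by a factor of at most 2. Also $|\mu'-\mu|\le E|Z|\le2bn^{-1/2}$. Hence $b'\le12b$, and by symmetry $b\le12b'$. It follows that $\rho_k(\xi')\le C\{\rho_k(\xi)+n^{-k/2}\}$, and so $r_k'\le Cr_k$ by (3.6) and (3.7).

The quantity $1-|\psi(t)|^2=E\{1-\cos t(Y_1-Y_2)\}$ changes by a factor of at most 4, so $\kappa(F')\ge\kappa(F)/16$. It therefore suffices to prove the upper bounds at $F$ itself.

**Step (b). Upper bounds**

Put $\xi^\circ=\xi I(|\xi|\le1)$ and $m_k=nE(\xi^\circ)^k$. Then
$$|m_1|\le\tau,\qquad m_2=1-\tau,\qquad m_4+\tau=\ell_4.$$
Truncation alters the sample with probability at most $\tau$, so we may work with the $\xi_i^\circ$. Let
$$S=\sum\xi_i^\circ,\qquad V^2=\sum(\xi_i^\circ)^2,\qquad \hat m_k=\sum(\xi_i^\circ-S/n)^k.$$
Each moment of $S$ and $V$ is bounded by an absolute constant, and
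$$\hat m_2=V^2-S^2/n,\qquad\hat m_3=\sum(\xi_i^\circ)^3-3SV^2/n+2S^3/n^2.$$
By (3.4), (3.6) and (3.7),
$$E|\hat m_2-1|\le Cr_2,\qquad E(\hat m_2-1)^2\le Cr_3,\qquad E|\hat m_3-m_3|\le Cr_3.\tag{3.8}$$

By (3.3), $G_n(F)$ is within $C\ell_3$ of $\Phi(\cdot/b)$. When no observation is truncated, $G_n(\hat F)$ is within $C(\sum|\xi_i^\circ|^3+|\hat m_2-1|)$ of the same function. Taking expectations proves the upper bound in (2.2).

For $J_n$ we need the following lemma, which is proved in Step (e).

**Lemma 3.1.** *Let $\zeta_1,\ldots,\zeta_n$ be independent copies of $\zeta$, where $|\zeta|\le2$. Put $\mu_k=nE\zeta^k$, and assume $\frac14\le\mu_2\le4$ and $|\mu_1|+\mu_4\le\delta$. For $0<\lambda\le1$ define*
$$v_\zeta(t)=n(1-|Ee^{it\zeta}|^2),\qquad 
\mathcal I=\int_0^{1/\delta}t^{12}\,I\{v_\zeta(t)<\lambda^2\min(t^2,\delta^{-1})\}\,dt.$$
*Then the distribution function of $\sum\zeta_i/(\sum\zeta_i^2)^{1/2}$ is uniformly within $C_\lambda\delta(1+\mathcal I)$ of $\Phi+\mu_3\mu_2^{-3/2}p$.*

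We may assume that $\ell_4$ is small, since otherwise (2.4) and (2.6) are trivial. Then $n$ is large, because $m_2^2\le nm_4$.

The inequality $1-\cos u\ge u^2/2-u^4/24$ gives $v_{\xi^\circ}(t)\ge t^2/2$ for $t\le\frac12\ell_4^{-1/2}$. Since $(v_\zeta/n)^{1/2}$ is the standard deviation of $e^{it\zeta}$, we also have $|v_\xi^{1/2}-v_{\xi^\circ}^{1/2}|\le2\tau^{1/2}$. The definition of $\kappa(F)$ now yields
$$\min\{v_\xi(t),v_{\xi^\circ}(t)\}\ge\kappa M_t/32\quad(t\ge1),\qquad M_t=\min(t^2,\ell_4^{-1}).\tag{3.9}$$
Take $\lambda^2=\kappa/640$. With $\zeta=\xi^\circ$ and $\delta=\ell_4$ we have $\mathcal I\le1$, and the lemma gives (2.6).

Next apply the lemma conditionally, to the empirical law of the $\xi_i^\circ-S/n$, with
$$\hat\delta=\ell_4+16\sum(\xi_i^\circ)^4.$$
This is permissible when $|\hat m_2-1|\le\frac12$, an event that fails with probability $O(r_3)$. The function $v_\zeta$ becomes
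$$\hat v(t)=\frac2n\sum_{j<l}\{1-\cos t(\xi_j^\circ-\xi_l^\circ)\}.$$

Deleting the terms that involve a given index $i$ shows that $\hat v\ge\nu U_i$, where $\nu=\lfloor(n-1)/2\rfloor$. Here $U_i$ is a $U$-statistic independent of $\xi_i^\circ$, with kernel in $[0,2]$ and mean $v_{\xi^\circ}/n$. Write $U_i$ as an average of means of $\nu$ independent terms (Hoeffding (1963)). Jensen's inequality, and $e^{-h}\le1-0.4h$ on $[0,2]$, give $Ee^{-\nu U_i}\le\exp(-v_{\xi^\circ}/10)$. By (3.9),
$$P\{\hat v(t)<\lambda^2M_t\mid\xi_i^\circ\}\le\exp(-\lambda^2M_t),\qquad t\ge1.$$
As $\hat\delta\ge\ell_4$, the integral $\hat{\mathcal I}$ in the lemma satisfies
$$E(\hat{\mathcal I}\mid\xi_i^\circ)\le1+\int_1^{1/\ell_4}t^{12}e^{-\lambda^2M_t}dt\le C.$$
Hence $E\{\hat\delta(1+\hat{\mathcal I})\}\le C\ell_4$.

Finally, when $|\hat m_2-1|\le\frac12$,
$$|\hat m_3\hat m_2^{-3/2}-m_3|\le C\big(|\hat m_3-m_3|+|m_3||\hat m_2-1|\big).$$
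The right side has expectation $O(r_3)$, by (3.8) and $m_3^2\le m_4$. This proves (2.4).

**Step (c). Two-point lower bounds**

Let $F'=(1+g)F\in\mathcal N_n(F)$ and $h=Eg\xi$. By (3.5), $|h|\le2/n$. Put $q(u)=e^{iu}-1-iu$, so that $|q|\le2\rho_2$.

Write the characteristic functions of the centred sums under $F$ and $F'$, both divided by $b$, as $\gamma=(1+B/n)^n$ and $\gamma'=(1+B'/n)^n$. Then $B(t)=nEq(t\xi)$ and
$$1+B'(t)/n=e^{-ith}\{1+ith+E(1+g)q(t\xi)\}.$$
Therefore, for $t>0$,
$$B'(t)-B(t)=nE\,gq(t\xi)+O\{(t^2+t^3)/n\}.\tag{3.10}$$
For $t\le1$ both $B$ and $B'$ are $O(t)$, and so
$$\gamma'(t)-\gamma(t)=\{B'(t)-B(t)\}\{1+O(t)\}.\tag{3.11}$$

Let $k=2$ or $3$. At least half of $nEg_k\rho_k(\xi)=r_k$ comes from one sign of $\xi$. We take it to be the positive sign, the other case being symmetric. Put
$$g_+=g_kI(\xi>0),\qquad g=\tfrac12(g_+-Eg_+).$$
Then $F'\in\mathcal N_n(F)$ and $Eg_+\le n^{-1/2}$.

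*Proof of (2.3).* Take $k=2$. For $u>0$ the number $-q(u)=(1-\cos u)+i(u-\sin u)$ lies in the first quadrant, and its real and imaginary parts sum to at least $c\rho_2(u)$. By (3.10) and (3.11), there is a small absolute constant $t_0$ such that
$$\operatorname{Re}[(i-1)\{\gamma'(t)-\gamma(t)\}]\ge cr_2-Cn^{-1/2},\qquad t_0\le t\le2t_0.$$
Now use (3.2), with $w$ supported on this interval, and the two-point bound.

*Proof of (2.5).* Take $k=3$. We may assume that $r_2$ is small. The function
$$A(t)=B(t)+t^2/2=nE\{q(t\xi)+t^2\rho_2(\xi)/2\}$$
is $O\{r_2(t+t^3)\}$. By (3.5) and (3.10), so is $B'(t)+t^2/2$. Thus for $t\le r_2^{-1/4}$,
$$\gamma(t)=e^{-t^2/2}[1+A(t)+O\{r_2^2(t^2+t^6)\}],$$
and similarly for $\gamma'$. For larger $t$, (3.9) bounds $|\gamma|$ and $|\gamma'|$ by $\exp(-cr_2^{-1/2})$.

The function $e^{-t^2/2}\{1+A(t)\}$ is the transform of the leading-term approximation of Hall (1982),
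$$\Phi(x)+nE\{\Phi(x-\xi)-\Phi(x)+\xi\phi(x)\}+\tfrac12x\phi(x).$$
By Fourier inversion its derivative is bounded. Apply (3.1) with $T=r_2^{-2}$, and evaluate at $x=0$, where $J_n$ and $G_n$ coincide. This gives
$$J_n(F)(0)=\tfrac12+nE\omega(\xi)+O(r_2^2),\qquad\omega(u)=\int_0^u\{\phi(0)-\phi(x)\}dx.$$
The same formula holds for $F'$, with $nE(1+g)\omega(\xi-h)$ in place of $nE\omega(\xi)$.

The function $\omega$ is odd, $\omega(u)\asymp\rho_3(u)$ for $u>0$, and $|\omega(u-h)-\omega(u)|\le C|h|\{\rho_2(u)+h^2\}$. Hence
$$J_n(F')(0)-J_n(F)(0)=\tfrac12nEg_+\omega(\xi)+O(n^{-1/2}\ell_3+n^{-1}+r_2^2)\ge cr_3-Cr_2^2.$$
The two-point bound gives (2.5).

**Step (d). Lower bounds over $\mathcal B(F)$**

Write $r=r_2$. For a large constant $C_0$, the bounds (2.3) and (2.5) already suffice unless
$$r<C_0n^{-1/2}\ \text{ in the case of }G_n,\qquad r_3<C_0r^2\ \text{ in the case of }J_n.\tag{3.12}$$
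So assume (3.12). By the choice of $n_0$, or of $c$ in Theorem 2.2, we may take $r$ to be as small as we please.

For $r\le\epsilon\le1/12$, consider the property
$$nE(\xi^2;D)\ge\epsilon\quad\text{for one of the two events }D=\{\epsilon r<\pm\xi\le r/\epsilon\}.\tag{3.13}$$
We have $nE\{\rho_2(\xi);|\xi|>r/\epsilon\}\le\epsilon\ell_3/r\le2\epsilon$. If (3.13) fails, it follows that $nE\{\rho_2(\xi);|\xi|>\epsilon r\}\le4\epsilon$, and hence $1\le n\epsilon^2r^2+4\epsilon$. Splitting at $|\xi|=\epsilon r$ and $|\xi|=1$, we also obtain
$$nEg_2|\xi|\le\epsilon+(4\epsilon)^{1/2}+4\epsilon\le4\epsilon^{1/2}.$$
In view of (3.5) and (3.7), failure of (3.13) therefore implies
$$n^{-1/2}\le2\epsilon r,\qquad r^2\le8\epsilon^{1/2}r_3.\tag{3.14}$$
Fix $\epsilon$ so small that this contradicts (3.12). Then (3.13) holds, say with the positive sign.

Put $\pi=P(D)$ and $a_j=nE(\xi^j;D)$, and define
$$F_\theta=\{1+\theta(I_D-\pi)\}F\in\mathcal B(F),\qquad|\theta|\le\tfrac12.$$
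Under $F_\theta$ the mean of $\xi$ is $\theta a_1/n=O(n^{-1/2})$. For $\zeta=\xi^\circ-\theta a_1/n$, the quantities $nE_\theta\zeta^j$, $j=1,2,3$, are within $O(\tau)$ of $0$, $Q_2(\theta)$ and $Q_3(\theta)$, where
$$Q_2=1+\theta(a_2-\pi)-\theta^2a_1^2/n,$$
$$Q_3=m_3+\theta(a_3-\pi m_3)-3\theta(a_1/n)\{1+\theta(a_2-\pi)\}+2\theta^3a_1^3/n^2.$$
Apply (3.3) in the first case of (3.12), and Lemma 3.1 with $\delta=Cr^2$ and (3.9) in the second. We obtain, respectively,
$$G_n(F_\theta)=\Phi\{\cdot/(bQ_2^{1/2})\}+O(r),\qquad J_n(F_\theta)=\Phi+Q_3Q_2^{-3/2}p+O(r^2).\tag{3.15}$$

The coefficients of $Q_2$ and $Q_3/r$ are polynomials in six parameters, which lie in the compact set
$$0\le\pi\le1,\quad\epsilon\le a_2\le1,\quad|m_3/r|\le2,\quad a_3/r,\ ra_1\in[\epsilon^2,\epsilon^{-1}],\quad\epsilon\pi\le a_1/(nr)\le\pi/\epsilon.$$
At a point of this set with $\pi=0$, both polynomials have degree one. At a point with $\pi>0$, the polynomial $Q_3/r$ is a cubic, and $Q_2$ is a quadratic with $Q_2(0)=1$ and negative leading coefficient. In either case $Q_2$ has a simple real zero and $Q_3/r$ is not identically zero. So neither $Q_2$ nor $(Q_3/r)^2/Q_2^3$ is constant.

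Choose $\theta_0\le\frac12$ such that $Q_2\ge\frac12$ for $|\theta|\le\theta_0$ throughout the parameter set. By compactness, both $Q_2$ and $Q_3Q_2^{-3/2}/r$ oscillate by at least a fixed positive amount on this interval. By (3.15), $G_n(F_\theta)$ varies by at least $c$ in the first case, and $J_n(F_\theta)$ by at least $cr$ in the second.

Divide the interval into $O(1/r)$ steps of length at most $\epsilon r/2$. Since $n\pi\le(\epsilon r)^{-2}$, the two-point bound applies to the ends of each step. Some step changes $G_n$ by at least $cr$ in the first case, or $J_n$ by at least $cr^2\ge cr_3/C_0$ in the second. This proves the remaining lower bounds.

**Step (e). Proof of Lemma 3.1**

We use the linearization familiar from self-normalized large deviation theory (Jing, Shao and Wang (2003)). Rescaling changes $\delta$, $\lambda$ and the bound on $\mathcal I$ only by constant factors, so take $\mu_2=1$ and $|\zeta|\le4$. We may assume that $\delta$ is small and $\delta\mathcal I\le1$. Note that $n^{-1}\le\delta$ and $\mu_3^2\le\delta$.

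In this step put $S=\sum\zeta_i$, $V^2=\sum\zeta_i^2$ and $U=V^2-1$. Then $EU^2\le\delta$ and $Ee^S\le C$. By reflection, and continuity of the approximation, it suffices to treat $P(S>xV)$ for $x\ge0$. This probability is at most $2\delta+Ce^{-x/2}$, so we may suppose $x\le2\log(1/\delta)$. Write $y=1+x$ and
$$\eta=\zeta-E\zeta-\tfrac12x(\zeta^2-E\zeta^2),\qquad W=\sum\eta_i,\qquad u=x-\mu_1.$$
Since $V=1+U/2-(V-1)^2/2$ and $|V-1|\le|U|$,
$$0\le P(S>xV)-P(W>u)\le P(u-xU^2/2<W\le u).\tag{3.16}$$

*The linear term.* We have $\eta\le5$ and
$$nE\eta^2=1-x\mu_3+O(y^2\delta),\qquad nE\eta^3=\mu_3+O(y^3\delta),\qquad nE\eta^4=O(y^4\delta).$$
For $0\le\operatorname{Re}z\le2$ and $|\operatorname{Im}z|\le\delta^{-1/12}$, Taylor expansion gives
$$Ee^{zW}=e^{z^2/2}\big[1+\mu_3(z^3/6-xz^2/2)+O\{y^4(1+|z|)^6\delta\}\big].\tag{3.17}$$
The main term equals $\int e^{zw}f(w)\,dw$, where $f=\phi-\mu_3(\phi'''/6+x\phi''/2)$.

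For larger frequencies, let $d(t)$ be the standard deviation of $e^{it\eta}$. We have $1\le Ee^\eta\le1+C/n$ and $\operatorname{var}(e^\eta)\le C/n$. Bounding the covariance of $e^\eta$ and $e^{it\eta}$,
$$|Ee^{(1+it)\eta}|\le(1+C/n)(1-d^2/2)+Cdn^{-1/2}\le1-d^2/4+C/n.$$
Moreover $n^{1/2}d(t)\ge v_\zeta(t)^{1/2}-tx\delta^{1/2}/2$.

Put $T=\lambda/(y\delta)$. For $t\le T$ we have $tx\delta^{1/2}\le\lambda\min(t,\delta^{-1/2})$. Consequently, on $[\delta^{-1/12},T]$,
$$|Ee^{(1+it)W}|\le C\exp(-\lambda^2\delta^{-1/6}/16),\tag{3.18}$$
except on a set of measure at most $\delta\mathcal I$, where the left side is at most $C$.

Apply (3.1) to the measures $e^wP(W\in dw)$ and $e^wf(w)dw$, each divided by its total mass. By (3.17) the masses differ by $O(y^4\delta)$. The difference of the normalized Laplace transforms vanishes at $z=1$, so by (3.17) and Schwarz's lemma it is $O(y^4\delta|z-1|)$ for $|z-1|\le1$. Together with (3.18), this shows that the two measures differ by at most $Cy^4\delta(1+\mathcal I)$ on every half-line.

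Integrating $e^{-w}$ by parts,
$$\Big|P(W>u)-\int_u^\infty f\Big|\le Ce^{-u}y^4\delta(1+\mathcal I)\le C\delta(1+\mathcal I).$$
Direct calculation gives $\int_u^\infty f=1-\Phi(x)-\mu_3p(x)+O(\delta)$.

*The remainder.* Split the sample into two nearly equal halves, with $W=W_1+W_2$ and $U=U_1+U_2$. By (3.17) and (3.18), $\int_0^T|Ee^{(1+it)W_j}|dt\le C$. The concentration bound following (3.1) then gives
$$E(e^{W_j};W_j\in\Delta)\le C(L+y\delta)$$
for every interval $\Delta$ of length $L$.

Under the law tilted by $e^\eta$, the variable $\zeta^2-E\zeta^2$ has second moment $O(\delta/n)$. By the Cauchy–Schwarz inequality its mean is $O(\delta^{1/2}/n)$. Therefore $E(e^{W_j}U_j^2)\le C\delta$.

On the last event in (3.16), either $|U|>1$ or $W\ge x/2-1$. Also $U^2\le4\max_jU_j^2$. Conditioning on the $j$th half, we bound the probability of that event by
$$\delta+e^{1-x/2}\sum_{j=1}^2E(e^W;|W-u|\le2xU_j^2)\le\delta+Cye^{-x/2}\sum_{j=1}^2Ee^{W_j}(U_j^2+\delta)\le C\delta.$$
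This proves the lemma, and with it Theorems 2.1 and 2.2. ∎

**Proof of Theorem 2.3.** Put $\sigma^2(y)=E(Z^2;|Z|\le y)$. We have $b\ge\frac12n^{1/2}E|Z|$ and $n\sigma^2(b)\le b^2$.

*Part (c).* By (3.6) and (3.7), the quantities $r_2$, $r_3$ and $\ell_3$ tend to zero together. If $\ell_3\to0$, Step (b) gives asymptotic normality. Conversely, in the domain of attraction of the normal law $\sigma^2(\cdot)$ is slowly varying, and
$$yE(|Z|;|Z|>y)+y^{-1}E(|Z|^3;|Z|\le y)=o\{\sigma^2(y)\}$$
(Feller (1971), Sections VIII.9 and XVII.5). Hence $\ell_3\to0$.

*Two facts about moments.* If $EZ^{2k}<\infty$, then
$$r_k\le(nEZ^{2k})^{1/2}/b^k=O(n^{(1-k)/2}).$$
In the other direction, for fixed $A$ and large $n$ we have $r_k\ge\{nE(Z^{2k};|Z|\le A)\}^{1/2}/b^k$. So if $EZ^{2k}=\infty$, then $n^{(k-1)/2}r_k\to\infty$ along any subsequence on which $b=O(n^{1/2})$.

The inequality $1=\ell_2^2\le nE|\xi|\cdot\ell_3$ gives $b\le2nr_2E|Z|$. Thus $b=O(n^{1/2})$ wherever $n^{1/2}r_2$ is bounded. It follows that $EZ^4=\infty$ implies $n^{1/2}r_2\to\infty$.

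*Part (a).* The upper bound is in Theorem 2.1, and (2.3) gives the lower bound when $EZ^4=\infty$. Suppose $EZ^4<\infty$, so that $r_2\asymp n^{-1/2}$ and $b^2\sim nEZ^2$.

If $Z^2$ is not constant, choose $|g_0|\le\frac12$ with $Eg_0=0$ and $Eg_0Z^2>0$, and take $g=n^{-1/2}g_0$. By (3.10), $n^{1/2}(B'-B)\to-t^2Eg_0Z^2/(2EZ^2)$ uniformly on compact sets. Then (3.11) and (3.2) give a separation of order $n^{-1/2}$.

If $Z^2$ is constant, $F$ has two equal atoms. Alter their masses very slightly, so that the two centred sums lie on disjoint lattices. The separation is at least half the largest atom of $G_n(F)$, which is again of order $n^{-1/2}$.

*Part (b), normal case.* Here $\kappa(F)>0$, so the upper bound is (2.4). The lower bound follows from (2.5) whenever $r_2^2=o(r_3)$. This holds if $EZ^4<\infty=EZ^6$, by the two facts above.

It also holds if $EZ^4=\infty$. In that case $r_2\to0$ and $br_2\to\infty$, so slow variation of $\sigma^2(\cdot)$ shows that, for each fixed $\epsilon$, (3.13) fails for all large $n$. Now use (3.14).

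Suppose finally that $EZ^6<\infty$, so that $r_3\asymp n^{-1}$. By Cramér's condition $F$ has more than three support points. Hence there is $|g_0|\le\frac12$ orthogonal to $1,Z,Z^2$ but not to $Z^3$. Let $F_n=(1+n^{-1/2}g_0)F$.

The Edgeworth expansion of a standardized sum through order $n^{-1}$ has remainder $O(n^{-3/2})$, uniformly over distributions with bounded standardized fifth absolute moments that satisfy Cramér's condition uniformly (Petrov (1975), Chapter VI, Theorem 1). Its $n^{-1}$ term vanishes at the origin. Therefore
$$J_n(F_n)(0)-J_n(F)(0)=\frac{\phi(0)\,Eg_0Z^3}{6n(EZ^2)^{3/2}}+O(n^{-3/2}),$$
as required.

*Part (b), stable case.* Karamata's theorem gives $\tau\to2-\alpha$. So $r_3\asymp1$, and the upper bound is trivial. For the lower bound we adapt the idea of Bahadur and Savage (1956).

Choose $d_n$ with $nP(|Z|>d_n)\to1$. Then $\sum Z_i/d_n$ converges to a stable law $H$, whose density is positive at zero. Suppose, say, that $nP(Z>Ad_n)\to\beta A^{-\alpha}$ with $\beta>0$, and take
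$$g=\tfrac12\{I(Z>Ad_n)-P(Z>Ad_n)\}.$$
The laws of the sample differ in total variation by at most $\frac12\beta A^{-\alpha}+o(1)$. The quantity $n\mu/d_n$ increases by $\Delta+o(1)$, where $\Delta=\beta\alpha A^{1-\alpha}/\{2(\alpha-1)\}$. Thus
$$\liminf\{J_n(F_n)(0)-J_n(F)(0)\}\ge H(\Delta)-H(0)-\tfrac12\beta A^{-\alpha}.$$
For a large fixed $A$ this is positive, and $F_n=(1+g)F\in\mathcal N_n(F)$ for large $n$. ∎

**Proof of Theorem 2.4.** Put $\epsilon_n=n^{-s/(2s+1)}$, which has the order of both $K^{-1/2}$ and $(K/n)^s$.

*Upper bound.* All estimates here are uniform over $\mathcal P(s,M)$. Chebyshev's inequality for the number of exceedances of a level gives
$$u_\pm=(c_\pm n/K)^{1/\alpha}\{1+O_p(\epsilon_n)\},$$
and likewise for $u'_\pm$ with $2K$ in place of $K$. Hence $\hat\alpha_\pm-\alpha=O_p(\epsilon_n)$.

With $\beta=1/(2M)$, it follows that there is $\Delta_n=O_p(\epsilon_n\log n)$ such that
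$$|P_{\tilde F}(\pm Y>y)-P_F(\pm Y>y)|\le\Delta_n\min(1,y^{-\alpha})\{1+(y/n)^\beta\},\qquad y>0.\tag{3.19}$$
For $y\ge u_\pm$ this comes from the explicit form of $\tilde F$. For $y<u_\pm$, use Bernstein's inequality at the quantiles of order $j/n$, together with monotonicity. With probability tending to one, every tail probability $P$ is then estimated by $\hat F$ to within $C\{(P\log n/n)^{1/2}+\log n/n\}$. Since $y^{-\alpha}\ge cK/n$ in this range, (3.19) follows. In particular, the two means differ by $O(\Delta_n)$.

The centred characteristic function is $\psi_c(u)=e^{-i\mu u}\{1+i\mu u+Eq(uY)\}$, where
$$Eq(uY)=\sum_\pm(\pm iu)\int_0^\infty(e^{\pm iuy}-1)P(\pm Y>y)\,dy.$$
As $u\downarrow0$, the real part of the last expression is asymptotic to $-(c_++c_-)a_\alpha u^\alpha$, where $a_\alpha=\int_0^\infty w^{-\alpha}\sin w\,dw>0$. Thus $|\psi_c(u)|\le1-cu^\alpha$ for small $u$.

Let $u=tn^{-1/\alpha}$ with $0<t\le n^{1/2}$, so that $u\to0$. The change of mean contributes $O(\Delta_nu^2)$ to $\tilde\psi_c-\psi_c$. By (3.19),
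$$n|\tilde\psi_c(u)-\psi_c(u)|\le C\Delta_n(t^\alpha+t^{\alpha-\beta}).$$
When $\Delta_n$ is small this implies
$$|\tilde\psi_c(u)^n-\psi_c(u)^n|\le C\Delta_n(t^\alpha+t^{\alpha-\beta})e^{-ct^\alpha}.$$
Apply (3.1) and the concentration bound with $T=n^{1/2}$. The error is $O(\Delta_n+n^{-1/2})$, as claimed.

*Lower bound.* Put $y_0=n^{1/\{\alpha(2s+1)\}}$ and $\eta=\min(s,1)\epsilon_n$. Let $F_0$ and $F_1$ be symmetric, with $P(|Y|>y)$ equal, for $y\ge1$, to
$$y^{-\alpha}\qquad\text{and}\qquad y^{-\alpha}\max(1,y/y_0)^{-\eta},$$
respectively. Write $\alpha'=\alpha+\eta$. For $1\le y\le y_0$ and large $n$,
$$|y^{-\alpha}-y_0^\eta y^{-\alpha'}|\le\eta y_0^\eta y^{-\alpha'}\log(y_0/y)\le2y^{-\alpha'(1+s)}.$$
So both distributions belong to $\mathcal P(s,M)$. Also
$$\int(dF_1/dF_0-1)^2dF_0=\frac{y_0^{-\alpha}\eta^2}{\alpha(\alpha+2\eta)}\le\frac1n.$$

Let $L=\log(n^{1/\alpha}/y_0)\asymp\log n$. At the argument $tn^{-1/\alpha}$, the two characteristic functions satisfy
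$$n(\psi_1-\psi_0)=t^\alpha\int_0^\infty w^{-\alpha}\sin w\,\big[1-e^{-\eta\{L+\log(w/t)\}_+}\big]dw.$$
The bracket divided by $\eta L$ tends to 1 and is bounded by $1+|\log(w/t)|$. Moreover $n(1-\psi_0)\to a_\alpha t^\alpha$. By dominated convergence,
$$(\psi_1^n-\psi_0^n)/(\eta L)\to a_\alpha t^\alpha\exp(-a_\alpha t^\alpha)$$
uniformly for $1\le t\le2$. By (3.2), $\|G_n(F_1)-G_n(F_0)\|\ge c\,\epsilon_n\log n$. The two-point bound completes the proof. ∎
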